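# A Short Proof of the Comparison of Linear Regions for ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Wang's theorem comparing the expected numbers of linear regions of random ReLU networks with hidden neurons arranged as $1\times 2n$, $2\times n$ and $n\times 2$. A single identity handles all three arrangements. Once an activation pattern is frozen, the neurons define ordinary hyperplanes, and by symmetry the probability that the pattern occurs is the expected number of their cells divided by the number of patterns. The theorem then follows by counting points on a line, lines in a plane and orthants. The same identity improves the accompanying estimates and relaxes the hypothesis $n\ge 9$ to the optimal $n\ge 3$.

## 1 Introduction

A neural network built from affine maps and the ReLU function

$$\sigma(z)=\max(z,0) \tag{1.1}$$

computes a piecewise affine function. The number of its pieces, the "linear regions", is a standard measure of its complexity.

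The largest possible number of regions is studied in [Montúfar *et al.*, 2014; Raghu *et al.*, 2017; Serra *et al.*, 2018]. For random parameters, [Hanin and Rolnick, 2019] bounds the number of activation regions per unit volume, under bounds on gradients and bias densities, and [Özkan and Hirsch, 2026] gives asymptotics for wide Gaussian networks. Our starting point is [Wang, 2022], which counts regions in the whole input space and argues that a fixed supply of neurons tends to produce more of them when it is placed in fewer layers.

The case of one hidden layer is classical. The complement of $m$ hyperplanes in $\mathbb R^d$ has at most

$$B(m,d)=\sum_{i=0}^{d}\binom mi \tag{1.2}$$

connected components, called *cells*, with equality in general position [Buck, 1943]. This is the only result that we quote. We use it to prove the following.

**Theorem 1.1.** *Consider fully-connected ReLU networks with $M$ inputs and one output, whose weights and biases are independent and have even densities. Write $E(\mathcal N)$ for the expected number of linear regions of such a network $\mathcal N$, and $\mathcal N_{k\times l}$ for one with $l$ hidden layers of width $k$. Then*

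$$E(\mathcal N_{2\times n})>E(\mathcal N_{1\times 2n})\quad\text{for } M\ge2,\ n\ge1,$$

$$E(\mathcal N_{n\times 2})>E(\mathcal N_{2\times n})\quad\text{for } M\ge n\ge3.$$

This is [Wang, 2022, Theorem 1.1], where the second inequality is stated for $n\ge9$. The value $3$ cannot be lowered, since the two arrangements coincide at $n=2$.

As outlined in [Wang, 2022, Section 2], the original proof combines four different arguments: a three-state random walk for width one, a study of hyperplane positions for two layers, and, for width two, both a survival estimate for unbounded regions and a case analysis of cuts and dropout. We replace them with one identity, Lemma 3.1, which requires no recursion for the number of regions and no case analysis.

The ingredients have earlier sources. Computing a probability by flipping signs and counting cells is the idea of [Wendel, 1962]. Sign flips are applied to ReLU networks at a fixed input in [Hanin and Nica, 2020], and in [Rister and Rubin, 2020], where the factors $1-2^{-n_k}$ of (2.2) also appear. Here they are applied to a fixed pattern on the whole input space. Lemma 3.2 is essentially in [Hanin and Rolnick, 2019], and we reprove it.

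The estimates behind Theorem 1.1 are collected in Theorem 2.1, and all proofs are in the appendix. From now on every network is as in Theorem 1.1, with no activation at the output. The densities may vary between parameters and between networks.

## 2 Bounds on the Number of Linear Regions

**Theorem 2.1.** *Let $\mathcal N$ have hidden layers of widths $n_1,\dots,n_L$, and put $N=n_1+\dots+n_L$.*

1. *For arbitrary widths,*
$$E(\mathcal N)\le B\big(N,\min(M,n_1)\big), \tag{2.1}$$
*and if $M\ge n_1$, then*
$$E(\mathcal N)\ge 1+2^{n_1}\prod_{k=1}^{L}(1-2^{-n_k}). \tag{2.2}$$

2. *If every width is $1$, then*
$$E(\mathcal N)\le 1+\frac{2(N+1)}{2^{N}}. \tag{2.3}$$

3. *If $L=2$ and $M\ge n_1$, put $H=H(n_1,n_2)=\sum_{l=0}^{n_1}\binom{n_1}{l}2^{-l}B(n_2+l,l)$. Then*
$$1+(1-2^{-n_2})(H-1)\le E(\mathcal N)\le H. \tag{2.4}$$

Wang's theorem needs only Parts 1 and 2, and uses (1.2) only as an upper bound for $d\le2$. Part 3 supplies the additional cases $3\le n\le6$. Together, the three parts imply every estimate in [Wang, 2022, Theorem 2.1] (see Remark A.1). In particular, the exponential bound $6(175/64)^{n-1}$ given there for $E(\mathcal N_{2\times n})$ becomes $2n^2+n+1$.

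By (2.1), no arrangement of $N$ neurons has more regions on average than a single hidden layer. A depth-independent bound of this kind was suggested in [Hanin and Rolnick, 2019, Remark 1]. The thesis [Montens, 2026] announces a proof of a depth-independent formula conjectured in 2019. We know that work only from its abstract, and we claim no priority for (2.1).

## 3 Method of Counting Linear Regions

Let $f:\mathbb R^M\to\mathbb R$ be the function computed by the network. A *linear region* is a maximal connected set with nonempty interior on which $f$ is affine. Let $R$ be the number of linear regions. Our proofs are unchanged if regions are required to be open; see [Stargalla *et al.*, 2025] for these conventions.

A *pattern* is a vector $s\in\{\pm1\}^N$ indexed by the hidden neurons. Neuron $u$ is *active* if $s_u=1$. The pattern is *live* if each hidden layer has an active neuron. To every pattern $s$ we attach three objects.

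- **The frozen network.** Replace $\sigma$ by the identity at active neurons and by the zero map at the others. The pre-activation $g_u^s$ of each neuron and the output $f^s$ are now affine functions on all of $\mathbb R^M$. If $s$ is not live, $f^s$ is constant. Since the biases have densities, almost surely no $g_u^s$ is identically zero, and we assume this throughout.

- **The cell count.** Say that $t\in\{\pm1\}^N$ is *attained* if some $x$ satisfies $t_ug_u^s(x)>0$ for all $u$. Let $r(s)$ be the number of attained vectors. It is the number of cells of the hyperplanes $\{g_u^s=0\}$, where a constant function contributes no hyperplane.

- **The activation region.** This is the open convex set
$$A_s=\{x: s_ug_u^s(x)>0\text{ for all }u\}.$$
We say that $s$ *occurs* if $A_s\ne\emptyset$, that is, if $s$ is attained by its own frozen network.

Going through the layers in order shows that the original and frozen networks agree on $A_s$, so $f=f^s$ there. They also agree at any input $x$ if we declare active exactly the neurons with positive pre-activation at $x$. Thus every $x$ outside the finitely many zero sets of the $g_u^s$ lies in some $A_s$, and the activation regions have dense union.

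The first lemma is the main step.

**Lemma 3.1.** *For every pattern $s$,*
$$\mathbb P(s\text{ occurs})=2^{-N}\,\mathbb E\,r(s).$$

The second passes from patterns to linear regions.

**Lemma 3.2.**

1. *If $f$ is affine on each of $m$ connected open sets with dense union, then $R\le m$. In particular, $R$ is at most the number of occurring patterns.*
2. *If $M\ge n_1$, then almost surely $R\ge1+\#\{\text{occurring live patterns}\}$.*

## 4 Directions for Further Research

Two questions remain.

- Can Lemma 3.1 be used to order $E(\mathcal N_{k\times l})$ over all factorizations $kl=N$?
- Our argument does not determine how the constant activation regions merge into linear regions. Is there an exact formula for the expected number of constant linear regions?

## Appendix

### A.1 Proof of Lemma 3.1

Fix $s$ and a hidden neuron $u$. Negate the bias of $u$, all weights entering $u$, and all weights leaving $u$. This preserves the joint distribution of the parameters.

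In the frozen network the activation at $u$ is linear. So both $g_u^s$ and the output of $u$ change sign, and the negated outgoing weights cancel this change in the next layer. The operation therefore replaces $g_u^s$ by $-g_u^s$ and fixes every other $g_v^s$.

Since $u$ was arbitrary, all $2^N$ vectors $t$ have the same probability of being attained. These probabilities sum to $\mathbb E\,r(s)$. Taking $t=s$ proves the lemma. ∎

### A.2 Proof of Lemma 3.2

An affine function is determined by its values on any nonempty open set. Hence a nonempty connected open set on which $f$ is affine lies in exactly one linear region, and meets the interior of no other. This proves Part 1, because the interior of every linear region meets one of the $m$ sets.

For Part 2, regard $\partial f^s/\partial x_1$ as a polynomial in the weights. It is the sum, over all paths from the first input to the output through active neurons, of the product of the weights on the path. Distinct paths give distinct monomials. If $s$ is live, every active neuron lies on such a path, so the polynomial is nonzero and determines $s$.

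A nonzero polynomial in variables with a joint density is almost surely nonzero. Applying this to these polynomials and their differences shows that the occurring live patterns give distinct nonzero gradients, and hence distinct linear regions.

Finally, as $M\ge n_1$, the affine map of the first layer is almost surely onto $\mathbb R^{n_1}$. Its coordinates are then all negative on a nonempty open convex set. There $f$ is constant, which gives one more linear region. ∎

### A.3 Proof of Theorem 2.1

The two lemmas give

$$1+2^{-N}\sum_{s\text{ live}}\mathbb E\,r(s)\ \le\ E(\mathcal N)\ \le\ 2^{-N}\sum_{s}\mathbb E\,r(s), \tag{A.1}$$

where the left inequality assumes $M\ge n_1$.

*Part 1.* Let $W$ be the weight matrix of the first layer. Each $g_u^s$ is an affine function of $Wx$, which ranges over a space of dimension at most $\min(M,n_1)$. By (1.2),

$$r(s)\le B\big(N,\min(M,n_1)\big), \tag{A.2}$$

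and (2.1) follows. If $M\ge n_1$, the first layer's affine map is almost surely onto, so its hyperplanes alone have $2^{n_1}$ cells. Thus $r(s)\ge2^{n_1}$. There are $\prod_k(2^{n_k}-1)$ live patterns, and (2.2) follows.

*Part 2.* The only live pattern is $s=(1,\dots,1)$. By Lemma 3.1 and (A.2), it occurs with probability at most $(N+1)/2^N$. If it does not occur, then $f$ is continuous and piecewise constant, so $R=1$.

Suppose it occurs. Everything depends on $x$ only through the first pre-activation $z$, so $A_s$ is a slab $\{\alpha<z<\beta\}$, where $\alpha$ or $\beta$ may be infinite. On each of the at most two open half-spaces beside the slab, $f$ is continuous and piecewise constant, hence constant. So $R\le3$ by Lemma 3.2, and (2.3) follows.

*Part 3.* Since the first layer's affine map is onto, we may compute $r(s)$ using its $n_1$ pre-activations as coordinates. Suppose $s$ has $l$ active neurons in the first layer. The second layer of the frozen network depends only on those $l$ coordinates, so the signs of the other $n_1-l$ are free.

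For $l\ge1$, the $l$ coordinate hyperplanes and the $n_2$ second-layer hyperplanes are almost surely in general position in $\mathbb R^l$. Indeed, every square submatrix of the matrix of second-layer weights and biases is almost surely invertible. Hence

$$r(s)=2^{n_1-l}B(n_2+l,l),$$

which also holds for $l=0$. There are $\binom{n_1}{l}2^{n_2}$ such patterns. None is live if $l=0$, and a fraction $1-2^{-n_2}$ are live otherwise. Substitution in (A.1) gives (2.4). ∎

### A.4 Proof of Theorem 1.1

Let $M\ge2$. By (2.3), the inequality $2n+1\le3^n$, and (2.2),

$$E(\mathcal N_{1\times2n})\le1+\frac{2(2n+1)}{4^n}<1+\frac{4\cdot3^n}{4^n}\le E(\mathcal N_{2\times n}).$$

Let $M\ge n\ge7$. By (2.1) and (2.2),

$$E(\mathcal N_{2\times n})\le2n^2+n+1<2^n-1<1+2^n(1-2^{-n})^2\le E(\mathcal N_{n\times2}).$$

The second inequality reads $106<127$ at $n=7$. It persists because increasing $n$ by one at most doubles its left side and more than doubles its right side. This completes the proof of Wang's theorem.

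For the additional cases $n=3,4,5,6$, the upper bound $2n^2+n+1$ equals $22,37,56,79$. We have

$$H(3,3)=1+\tfrac{15}2+12+\tfrac{21}4=\tfrac{103}4,\qquad H(4,4)=1+12+33+32+\tfrac{163}{16}=\tfrac{1411}{16}.$$

The lower bound in (2.4) is therefore $725/32>22$ at $n=3$, and exceeds $82$ at $n=4$. It increases with $n$, so $n=5$ and $n=6$ follow too. ∎

**Remark A.1.** The three parts of [Wang, 2022, Theorem 2.1] are recovered as follows.

1. The bound $E(\mathcal N_{1\times n})\le1+2(3/4)^{n-1}$ follows from (2.3). The sequence $(n+1)/2^n$ equals $1$ at $n=1$ and has successive ratios at most $3/4$.
2. The two-layer bounds there are $K+1\le E(\mathcal N)\le K+2^{n_1}$, with $K=H-2^{n_1}$. They follow from (2.4), since $B(n_2+l,l)\le2^{n_2+l}$ gives $2^{-n_2}(H-1)\le2^{n_1}-1$.
3. The bounds $1+(3/4)^{n-1}\le E(\mathcal N_{2\times n})\le6(175/64)^{n-1}$ for $M,n\ge2$ follow from (2.2) and (2.1). For the upper bound, $2n^2+n+1$ equals $11$ at $n=2$ and at most doubles at each later step.
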